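\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\hbeta}{\widehat{\bm{\beta}}}
\newcommand{\hgamma}{\widehat{\bm{\gamma}}}
\newcommand{\bde}{\widehat{\beta}_{j,\mathrm{de}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{\mathcal{O}_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
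\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of Asymptotic Normality for the Adaptive Debiased Lasso with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive debiased lasso (ADL) of Han, Luo, Luo, Lin and Huang gives a confidence interval for one coefficient of a high-dimensional generalized linear model, using one pass over the data and memory linear in the dimension. This paper gives a short proof of its asymptotic normality, including the analysis of the two stochastic algorithms behind it, for an explicit choice of hyper-parameters. We compare every iterate directly with the true parameter. One lemma then covers both algorithms, although the loss function of the second changes over time. The limit law follows from an exact identity and the Cauchy--Schwarz inequality. The proof covers the whole range of the original growth condition and does not use the Lipschitz assumption on the inverse Hessian.
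\end{abstract}

\section{Introduction}\label{sec:intro}

Inference from a data stream calls for confidence intervals that can be revised as each observation arrives. When the number of covariates $p$ exceeds the sample size $n$, memory is the main constraint. The debiased lasso \citep{ZZ,vdG} needs the full sample, and its online versions for generalized linear models keep either the raw data \citep{Shi} or a $p\times p$ matrix \citep{Luo}.

Stochastic gradient methods can avoid this cost. The regularization annealed epoch dual averaging (RADAR) algorithm of \citet{ANW} estimates a sparse vector in one pass with $\mathcal O(p)$ memory. \citet{Chen} and \citet{DSGD} combine it with debiasing in linear models. \citet{ADL} treat generalized linear models through the adaptive debiased lasso (ADL), which runs RADAR for the regression vector and an adaptive RADAR for a nodewise regression. Their main result, Theorem 3.3 of that paper, says that the studentized ADL estimator is asymptotically standard normal.

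Our purpose is to give a short and complete proof of this result. There are two obstacles. First, the nodewise loss depends on the current regression estimate, so its minimizer moves from epoch to epoch. \citet{ADL} control this movement in a separate oracle inequality, assuming that the normalized inverse Hessian is Lipschitz in the $\ell_1$-norm. Second, the stochastic gradients are products of unbounded variables. They need not be sub-Gaussian, as the general theory of \citet{ANW} requires.

We remove the first obstacle by never introducing the minimizer of an epoch's objective. The regret of dual averaging is evaluated at the true parameter, and all we ask of the gradient is one inequality, \eqref{curv} below, which is linear in the $\ell_2$-error. This inequality tolerates both the bias caused by estimated weights and the flat tails of losses such as the logistic loss. For the second obstacle, we bound a single moment of the regret, which makes truncation of the gradients unnecessary.

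Several ingredients come from earlier work. The regret bound, whose proof we include, is due to \citet{Nesterov} and \citet{Xiao}. The closest analysis is that of \citet[Lemma 3.1]{IBJP}, who also compare a penalized stochastic method directly with the sparse truth; they study composite mirror descent for a fixed loss with unbiased gradients. \citet{vdG} control the effect of estimated weights on the offline nodewise lasso through a Euclidean error, as we do online. The final expansion is the usual one for debiased estimators, with the Taylor correction of \citet{ADL}.

The contribution is thus a single elementary argument for both algorithms, under fewer assumptions; see Table \ref{tab}. No existing guarantee for the lasso or for RADAR is used. One qualification concerns tuning. \citet{ADL} place their hyper-parameters and proofs in a supplement that we have not been able to consult, so our comparison rests on their main text. We specify our own hyper-parameters and do not claim that they coincide with theirs. The inference step of our proof is not tied to this choice (Remark \ref{rem:other}).

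\begin{table}[t]
\centering
\caption{Two routes to the asymptotic normality of the ADL estimator.}\label{tab}
\begin{tabular}{lcc}
\hline\hline
 & \citet{ADL} & This paper\\
\hline
Analysis of the two algorithms & one theorem each & one common lemma\\
Nodewise target & moving & fixed\\
Lipschitz normalized inverse Hessian & assumed & not needed\\
Sparsity of the inverse Hessian & every column & one column\\
\hline
\end{tabular}
\end{table}

{\bf Notation}: For a random variable $Z$, let $\|Z\|_{L^k}=(\E|Z|^k)^{1/k}$ and $\|Z\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}\|Z\|_{L^k}$. For a random vector, $\|\cdot\|_{\psi_2}$ is the supremum over unit projections. A constant is universal if it is free of $n$ and $p$, and $\lesssim$ hides such a constant. The $j$th coordinate vector is $\be_j$, and $\bv_{-j}$ is $\bv$ without its $j$th entry. Throughout, $p\ge2$, $n\ge16$ and
\[
q=2\log(p\vee\log n)\ge2,\qquad r=q/(q-1).
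\]
Since $p^{1/q}\le2$, we have $\|\bv\|_2\le\|\bv\|_r\le\|\bv\|_1\le2\|\bv\|_r$ on $\mathbb R^p$.

\section{Methodology}\label{sec:method}

This section recalls the procedure of \citet{ADL}. The observations $(\bx_i,y_i)$, $i\le n$, are independent copies of $(\bX,Y)$ from the generalized linear model
\[
\mathbb P(Y\mid\bX)\propto\exp\big[\{Y\bX^\intercal\bbeta^*-\Phi(\bX^\intercal\bbeta^*)\}/c(\sigma)\big].
\]
Given $\bX$, the response has mean $\dot\Phi(\bX^\intercal\bbeta^*)$ and variance $c(\sigma)\ddot\Phi(\bX^\intercal\bbeta^*)$. The cumulant function $\Phi$ and the number $c(\sigma)>0$ are fixed, while $p$, $\bbeta^*$ and the law of $\bX$ may vary with $n$. The parameter of interest is $\beta_j^*$. Define
\[
\bH(\bb)=\E\{\ddot\Phi(\bX^\intercal\bb)\bX\bX^\intercal\},\quad
\bTheta=\bH(\bbeta^*)^{-1},\quad \tau=1/\Theta_{jj},\quad \bgamma^*=-\tau\bTheta\be_j,
\]
so that $\gamma_j^*=-1$ and $\bH(\bbeta^*)\bgamma^*=-\tau\be_j$.

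\subsection{Online lasso with RADAR}

An epoch of RADAR is specified by a stochastic gradient $\bg$, a closed convex set $\Omega$, a center $\btheta_0\in\Omega$, a radius $R$, a penalty $\lambda$ and a length $T$. It reads $T$ new observations, indexed here by $t=1,\dots,T$, and computes
\begin{equation}\label{epoch}
\begin{split}
\bh_t&=\bg(\btheta_{t-1};\bx_t,y_t)+\lambda\sign(\btheta_{t-1}),\\
\btheta_t&=\argmin_{\btheta\in\Omega,\ \|\btheta-\btheta_0\|_r\le R}
\Big\{\sum_{i=1}^t\bh_i^\intercal\btheta+\frac{q-1}{2\eta_t}\|\btheta-\btheta_0\|_r^2\Big\}.
\end{split}
\end{equation}
We use the step sizes $\eta_t=R/\{(1+R)\sqrt{qt}\}$. The output $\bar\btheta=T^{-1}\sum_{t=1}^T\btheta_t$ becomes the center of the next epoch.

The \emph{lasso run} has target $\btheta^*=\bbeta^*$ and gradient
\begin{equation}\label{g1}
\bg(\btheta;\bx,y)=\bx\{\dot\Phi(\bx^\intercal\btheta)-y\}.
\end{equation}
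It starts from a fixed $\hbeta^{(0)}$, and $\Omega$ is $\mathbb R^p$ or any closed convex set containing $\hbeta^{(0)}$ and $\bbeta^*$. Its $k$th epoch has parameters $(R_k,\lambda_k,T_k)$ and ends at time $n_k=T_1+\dots+T_k$. We write $\hbeta^{(i)}$ for the latest output available at time $i\ge n_1$.

\subsection{Online nodewise lasso with adaptive RADAR}

The \emph{nodewise run} has target $\btheta^*=\bgamma^*$. It starts at time $n_0'=n_1$ from a fixed $\hgamma^{(0)}$ with $j$th entry $-1$. Now $\Omega$ is $\{\btheta:\theta_j=-1\}$, or any closed convex subset containing $\hgamma^{(0)}$ and $\bgamma^*$. The $k$th epoch has parameters $(R_k',\lambda_k',T_k')$, ends at $n_k'=n_{k-1}'+T_k'$, and uses
\begin{equation}\label{g2}
\bg(\btheta;\bx,y)=\bx\,\ddot\Phi(\bx^\intercal\bb)\,\bx^\intercal\btheta
\end{equation}
with $\bb=\hbeta^{(n_{k-1}')}$. The $j$th entry of $\bh_t$ has no effect on \eqref{epoch} in this run. We write $\hgamma^{(i)}$ for the latest output at time $i\ge n_1'$. The two runs read the same stream.

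\subsection{Debiasing and standard error}

Let $n_l$ be the first $n_k$ that is at least $n_1'$. A sum without limits always runs over $n_l<i\le n$. With
\[
\widehat z_i=\bx_i^\intercal\hgamma^{(i)},\qquad
\widehat\zeta_i=\dot\Phi(\bx_i^\intercal\hbeta^{(i)})-y_i,\qquad
\widehat w_i=\ddot\Phi(\bx_i^\intercal\hbeta^{(i)}),
\]
the procedure accumulates
\[
\ba_1=\sum\widehat\zeta_i\bx_i,\quad
\ba_2=\sum\widehat z_i\widehat w_i\bx_i,\quad
a_3=\sum\widehat z_i\widehat w_i\bx_i^\intercal\hbeta^{(i)},\quad
a_4=(\ba_2)_j,\quad
a_5=\sum\widehat z_i^{\,2}\widehat\zeta_i^{\,2}.
\]
The ADL estimator and its standard error at time $n$ are
\begin{equation}\label{adl}
\bde=\widehat\beta_j^{(n)}-\frac{\ba_1^\intercal\hgamma^{(n)}+\ba_2^\intercal\hbeta^{(n)}-a_3}{a_4},
\qquad \widehat\nu_j=\frac{\sqrt{a_5}}{|a_4|}.
\end{equation}

\section{Theoretical properties}\label{sec:thm}

\subsection{Oracle inequalities}

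In the following assumptions, $\kappa_1,\kappa_2,M_1,M_2,M_3$ are universal constants.

\begin{assumption}\label{A1}
$\E\bX=\bm 0$, $\|\bX\|_{\psi_2}\le\kappa_1$, and the eigenvalues of $\E\bX\bX^\intercal$ lie in $[M_1^{-1},M_1]$.
\end{assumption}
\begin{assumption}\label{A2}
$\|Y\|_{\psi_2}\le\kappa_2$, and $\ddot\Phi$ is Lipschitz on $\mathbb R$ with $|\ddot\Phi|\le M_2$.
\end{assumption}
\begin{assumption}\label{A3}
$\bbeta^*$ has $s_0\ge1$ nonzero entries, and $\|\bbeta^*\|_2\le M_3$.
\end{assumption}
\begin{assumption}\label{A4}
$\bH(\bbeta^*)$ is invertible, and $\bgamma^*$ has at most $s_1\le p$ nonzero entries.
\end{assumption}

Assumptions \ref{A1}--\ref{A3} are those of \citet{ADL}. Assumption \ref{A4} is part of their fourth assumption. Their fifth, the Lipschitz condition on the normalized inverse Hessian, is omitted.

Put $s=s_0+s_1$. Let $d_0$ and $d_1$ be the initial errors $\|\hbeta^{(0)}-\bbeta^*\|_1$ and $\|\hgamma^{(0)}-\bgamma^*\|_1$, rounded up to positive integers. Under the convention $d_0\gtrsim1$ of \citet{ADL}, rounding does not alter their growth condition \eqref{growth} below. Let $\mu$ and $c_0$ be the universal constants of Lemma \ref{lem:curv}, and let $D=\lceil C_1q^3\rceil$ for a sufficiently large universal $C_1$. For $k\ge1$, set
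\begin{equation}\label{tuning}
\begin{aligned}
\varepsilon_k&=c_0(2^ks)^{-1/2}, & \varepsilon_k'&=d_1(2^ks_1)^{-1/2},\\
\lambda_k&=\mu\varepsilon_k/(3\sqrt{s_0}), & \lambda_k'&=\mu\varepsilon_k'/(3\sqrt{s_1}),\\
R_1&=d_0,\quad R_{k+1}=5\sqrt{s_0}\,\varepsilon_k, & R_1'&=5d_1,\quad R_{k+1}'=5\sqrt{s_1}\,\varepsilon_k',\\
T_1&=Ds^2d_0^4,\quad T_{k+1}=2^{k-1}Ds_0s,\qquad & T_k'&=Ds_1\lceil s_1+2^{k+1}s/d_1^2\rceil.
\end{aligned}
\end{equation}
Here $\varepsilon_k$ and $\varepsilon_k'$ are the accuracies sought in the $k$th epochs. The first lasso epoch is long enough to bring any initial value close to $\bbeta^*$. After it, the squared radii halve at each epoch, as in \citet{ANW}. When $p\ge\log n$, the exponent $r$ is also theirs, and the tuning does not involve $n$.

\begin{theorem}\label{thm:oracle}
Under Assumptions \ref{A1}--\ref{A4} and the tuning \eqref{tuning}, let $K$ be the total number of epochs that the two runs complete by time $n$. With probability at least $1-Ke^{-q}$, all these epochs satisfy
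\[
\|\hbeta^{(n_k)}-\bbeta^*\|_1\le R_{k+1},\qquad \|\hgamma^{(n_k')}-\bgamma^*\|_1\le R_{k+1}'.
\]
\end{theorem}

\subsection{Asymptotic normality}

The debiasing step depends on the two runs only through their cumulative squared $\ell_1$-errors. In the next result the estimates may depend on the data in any way.

\begin{proposition}\label{prop:clt}
Let Assumptions \ref{A1}--\ref{A4} hold, and form \eqref{adl} from arbitrary random vectors $\hbeta^{(i)},\hgamma^{(i)}$ and a deterministic $n_l\le n/2$. Suppose that, with probability tending to one,
\begin{equation}\label{envelope}
\|\hbeta^{(i)}-\bbeta^*\|_1\le\rho_i,\qquad\|\hgamma^{(i)}-\bgamma^*\|_1\le\rho_i'\qquad\text{for all } n_l<i\le n,
\end{equation}
where $\rho_i,\rho_i'$ are deterministic and nonincreasing in $i$. Put $U^2=1+\sum\rho_i^2$ and $V^2=1+\sum(\rho_i+\rho_i')^2$. If $UV\log p=o(\sqrt n)$, then $(\bde-\beta_j^*)/\widehat\nu_j\to\mathcal N(0,1)$ in distribution.
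\end{proposition}

Combining the two results gives the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let
\begin{equation}\label{growth}
(s_0s_1d_0d_1+s_0^2d_0^2+s_0s_1d_0^2)(\log p)^4\log n=o(\sqrt n).
\end{equation}
Then the ADL estimator with the tuning \eqref{tuning} satisfies
\[
(\bde-\beta_j^*)/\widehat\nu_j\to\mathcal N(0,1)\quad\text{in distribution as }n\to\infty.
\]
The conclusion remains true if \eqref{growth} is replaced by the weaker condition
\begin{equation}\label{growth2}
q^4\big(s_0s\log n+s_0s_1d_1\sqrt{\log n}+sd_0^2\big)=o(\sqrt n).
\end{equation}
\end{theorem}

Condition \eqref{growth} is the one imposed by \citet{ADL}, and $p$ may be bounded or unbounded. The proof shows that $n_l=o(n)$, so the initial epochs use a vanishing fraction of the sample. The validity of the confidence interval follows at once.

\begin{corollary}
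In the setting of Theorem \ref{thm:main}, fix $\alpha\in(0,1)$ and let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$. The interval $\bde\pm z_{\alpha/2}\widehat\nu_j$ covers $\beta_j^*$ with probability tending to $1-\alpha$.
\end{corollary}

\begin{remark}\label{rem:other}
Proposition \ref{prop:clt} also covers every tuning with $n_l\le n/2$ that attains, with probability tending to one, the rates in Theorems 3.1 and 3.2 of \citet{ADL}. Up to constants, those rates are
\[
\rho_i=s_0d_0\{(\log p)^3/i\}^{1/2},\qquad \rho_i'=(s_1d_1+sd_0)\{(\log p)^3/(i-n_1)\}^{1/2}.
\]
Summing the harmonic series bounds $UV\log p$ by a constant times the left side of \eqref{growth}. This observation is not used in the proof of Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion}

The changing loss of the adaptive RADAR needs no theory of its own. Seen from the true nodewise vector, it is a small bias in the gradient, and the argument for the ordinary RADAR absorbs it. Two questions are left open here. First, like other theoretical tunings of RADAR, \eqref{tuning} involves the sparsity levels, the initial errors and the model constants; a guarantee for data-driven tuning would be more useful in practice. Second, we have not optimized the logarithmic factors or the length of the first epoch.

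\appendix
\section{Supplementary material: proofs}

Besides textbook probability, we use two general inequalities.
\begin{itemize}
\item[(F1)] For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ \citep{BCL}.
\item[(F2)] For $q\ge2$, real martingale differences satisfy $\|\sum_{t=1}^T\xi_t\|_{L^q}^2\le(q-1)\sum_{t=1}^T\|\xi_t\|_{L^q}^2$ \citep{Rio}.
\end{itemize}
Assumptions \ref{A1}--\ref{A4} are in force throughout.

\subsection{One epoch}

We say that a gradient $\bg$ with target $\btheta^*$ has \emph{accuracy} $\varepsilon>0$ if
\begin{equation}\label{curv}
\E\,\bg(\btheta;\bX,Y)^\intercal(\btheta-\btheta^*)\ge\mu\varepsilon\,(\|\btheta-\btheta^*\|_2-\varepsilon)\qquad\text{for all }\btheta\in\Omega.
\end{equation}

\begin{lemma}\label{lem:curv}
There are universal constants $\mu\in(0,1]$ and $c_0\in(0,1/5]$ such that:
\begin{itemize}
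\item[(a)] $\mu\le\tau\le M_1M_2$ and $\|\bgamma^*\|_2\lesssim1$;
\item[(b)] the gradient \eqref{g1} has accuracy $\varepsilon$ whenever $\varepsilon\le1$;
\item[(c)] the gradient \eqref{g2} with a fixed $\bb$ has accuracy $\varepsilon$ whenever $\|\bb-\bbeta^*\|_2\le1\wedge5c_0\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
The laws in an exponential family have the same null sets, so their variances $c(\sigma)\ddot\Phi(t)$ vanish for all $t$ or for none. Assumption \ref{A4} thus gives $\ddot\Phi>0$. For $\|\bb-\bbeta^*\|_2\le1$, a unit vector $\bv$ and $a>0$,
\[
\bv^\intercal\bH(\bb)\bv\ge\min_{|t|\le a}\ddot\Phi(t)\,\Big[M_1^{-1}-a^{-2}\E\{(\bX^\intercal\bv)^2(\bX^\intercal\bb)^2\}\Big].
\]
The expectation is bounded by a universal constant. A large fixed $a$ therefore yields $\mu\in(0,1]$ such that all these $\bH(\bb)$ have eigenvalues in $[\mu,M_1M_2]$. Taking $\bb=\bbeta^*$ proves (a).

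Write $\bDelta=\btheta-\btheta^*$ and $\delta=\|\bDelta\|_2$. In case (b), the left side of \eqref{curv} is
\[
\int_0^1\bDelta^\intercal\bH(\bbeta^*+t\bDelta)\bDelta\,dt\ge\mu\delta(\delta\wedge1).
\]
This is at least $\mu\varepsilon\delta$ if $\delta\ge\varepsilon$; otherwise the right side of \eqref{curv} is negative.

In case (c), $\Delta_j=0$, so $\bDelta^\intercal\bH(\bbeta^*)\bgamma^*=0$. The left side of \eqref{curv} is then
\[
\bDelta^\intercal\bH(\bb)\bDelta+\bDelta^\intercal\{\bH(\bb)-\bH(\bbeta^*)\}\bgamma^*.
\]
Since $\ddot\Phi$ is Lipschitz, the second term is bounded in absolute value by a multiple of $\E\{|\bX^\intercal\bDelta|\,|\bX^\intercal(\bb-\bbeta^*)|\,|\bX^\intercal\bgamma^*|\}$. By H\"older's inequality and (a), it is at most $C\delta\|\bb-\bbeta^*\|_2$ for a universal $C$. Choose $c_0\le1/5$ with $5c_0C\le\mu$. The sum is then at least $\mu\delta(\delta-\varepsilon)\ge\mu\varepsilon(\delta-\varepsilon)$.
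\end{proof}

\begin{lemma}\label{lem:epoch}
Consider an epoch with a fixed center and gradient \eqref{g1}, or \eqref{g2} with a fixed $\bb$. Suppose that the gradient has accuracy $\varepsilon\le R$, that $\btheta^*$ has at most $s_*$ nonzero entries, and that $\|\btheta_0-\btheta^*\|_1\le R$. There is a universal $C_0$ such that, if
\[
\lambda=\frac{\mu\varepsilon}{3\sqrt{s_*}}\qquad\text{and}\qquad T\ge C_0q^3\,\frac{R^2+R^4}{\varepsilon^4},
\]
then with probability at least $1-e^{-q}$,
\begin{equation}\label{success}
\|\bar\btheta-\btheta^*\|_2+\|\bar\btheta-\btheta^*\|_1/\sqrt{s_*}\le5\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_\diamond$ for the norm on the left of \eqref{success}. Let $\bDelta_t=\btheta_t-\btheta^*$, so that $\|\bDelta_t\|_r\le2R$, and let $\E_t$ be expectation given the first $t$ observations. We bound $\sum_{t=1}^T\E_{t-1}(\bh_t^\intercal\bDelta_{t-1})$ from both sides.

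\emph{Lower bound.} If $S$ is the support of $\btheta^*$ and $\bDelta=\btheta-\btheta^*$, then
\[
\sign(\btheta)^\intercal\bDelta\ge\|\bDelta_{S^c}\|_1-\|\bDelta_S\|_1\ge\|\bDelta\|_1-2\sqrt{s_*}\|\bDelta\|_2.
\]
Multiplying by $\lambda$ and adding \eqref{curv} gives
\begin{equation}\label{lower}
\E_{t-1}(\bh_t^\intercal\bDelta_{t-1})\ge\frac{\mu\varepsilon}{3}\big(\|\bDelta_{t-1}\|_\diamond-3\varepsilon\big).
\end{equation}

\emph{Upper bound.} Put $\eta_0=\eta_1$, and for $t\ge0$ let $F_t$ be the objective in \eqref{epoch}. By (F1), $F_{t-1}$ is $\eta_{t-1}^{-1}$-strongly convex, and $\btheta_{t-1}$ minimizes it over the feasible set. As $\eta_t\le\eta_{t-1}$,
\begin{align*}
F_t(\btheta_t)&\ge F_{t-1}(\btheta_{t-1})+\frac{\|\btheta_t-\btheta_{t-1}\|_r^2}{2\eta_{t-1}}+\bh_t^\intercal\btheta_t\\
&\ge F_{t-1}(\btheta_{t-1})+\bh_t^\intercal\btheta_{t-1}-\frac{\eta_{t-1}}2\|\bh_t\|_q^2 .
\end{align*}
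Sum over $t$, using $F_0(\btheta_0)=0$ and $F_T(\btheta_T)\le F_T(\btheta^*)$, which holds because $\btheta^*$ is feasible. With the martingale differences $\xi_t=\E_{t-1}(\bh_t^\intercal\bDelta_{t-1})-\bh_t^\intercal\bDelta_{t-1}$, we obtain
\begin{equation}\label{upper}
\sum_{t=1}^T\E_{t-1}(\bh_t^\intercal\bDelta_{t-1})\le Q:=\frac{qR^2}{2\eta_T}+\sum_{t=1}^T\frac{\eta_{t-1}}2\|\bh_t\|_q^2+\Big|\sum_{t=1}^T\xi_t\Big|.
\end{equation}

\emph{A moment of $Q$.} For either gradient,
\[
\|\bh_t\|_q\le\|\bx_t\|_q\,\big(|Z_t|+M_2|\bx_t^\intercal\bDelta_{t-1}|\big)+2\lambda,
\]
where $Z_t$ is $\E(y_t\mid\bx_t)-y_t$ or $M_2\bx_t^\intercal\bgamma^*$, so that $\|Z_t\|_{\psi_2}\lesssim1$. By Minkowski's inequality, the first factor has $L^{4q}$-norm at most $p^{1/q}\kappa_1\sqrt{4q}\lesssim\sqrt q$. The second has $L^{4q}$-norm $\lesssim\sqrt q(1+R)$, because $\bx_t$ is independent of $\bDelta_{t-1}$ and $\|\bDelta_{t-1}\|_2\le2R$. Also $\lambda\le R$. With $G=q(1+R)$, H\"older's inequality gives
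\[
\big\|\,\|\bh_t\|_q\big\|_{L^{2q}}\lesssim G,\qquad\text{and hence}\qquad\|\xi_t\|_{L^q}\lesssim RG.
\]
Since $\eta_t=(R/G)\sqrt{q/t}$, each of the three terms of $Q$ has $L^q$-norm $\lesssim RG\sqrt{qT}$; for the third we use (F2). For large $C_0$ it follows that $e\|Q\|_{L^q}\le T\mu\varepsilon^2/3$. By Markov's inequality, $Q\le T\mu\varepsilon^2/3$ with probability at least $1-e^{-q}$.

On this event, \eqref{lower} and \eqref{upper} give $T^{-1}\sum_{t=0}^{T-1}\|\bDelta_t\|_\diamond\le4\varepsilon$. Finally,
\[
\|\bar\btheta-\btheta^*\|_\diamond\le4\varepsilon+\|\btheta_T-\btheta_0\|_\diamond/T\le4\varepsilon+3R/T\le5\varepsilon,
\]
because $T\ge3(R/\varepsilon)^4\ge3R/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

We first check the epoch lengths. Under \eqref{tuning}, $R_k^2=50s_0\varepsilon_k^2\le1$ for $k\ge2$, and $(R_k')^2=50s_1(\varepsilon_k')^2$ for $k\ge1$. Every epoch has $\varepsilon\le R$. Up to a universal factor, $(R^2+R^4)/\varepsilon^4$ is at most $s^2d_0^4$ in the first lasso epoch, $2^ks_0s$ in lasso epoch $k\ge2$, and $s_1^2(1+2^k/d_1^2)$ in nodewise epoch $k$. All lengths therefore meet the requirement of Lemma \ref{lem:epoch} when $C_1$ is large.

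Next, let $m\ge1$ be the number of lasso epochs completed by time $n_{k-1}'$. We claim that
\begin{equation}\label{ahead}
\varepsilon_m\le c_0\varepsilon_k',\qquad\text{that is,}\qquad 2^ms\ge2^ks_1/d_1^2 .
\end{equation}
This is clear for $k=1$. For $k\ge2$ it follows from
\[
2^mDs_0s>n_{m+1}-n_1>T_{k-1}'\ge2^kDs_0s_1/d_1^2 .
\]

Call an epoch successful if it satisfies \eqref{success} with its own $\varepsilon$ and $s_*$. Condition on the data that precede a given epoch, and suppose that all epochs completed by then were successful. The center is then within $\ell_1$-distance $R$ of the target. In lasso epoch $k$, the gradient has accuracy $\varepsilon_k$ by Lemma \ref{lem:curv}(b). In nodewise epoch $k$, \eqref{ahead} gives $\|\bb-\bbeta^*\|_2\le5\varepsilon_m\le1\wedge5c_0\varepsilon_k'$, so the gradient has accuracy $\varepsilon_k'$ by Lemma \ref{lem:curv}(c). By Lemma \ref{lem:epoch}, the epoch fails with conditional probability at most $e^{-q}$. A union bound over the first epoch to fail completes the proof. \qed

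\subsection{Proof of Proposition \ref{prop:clt}}

Let $z_i=\bx_i^\intercal\bgamma^*$, $\zeta_i=\dot\Phi(\bx_i^\intercal\bbeta^*)-y_i$, $w_i=\ddot\Phi(\bx_i^\intercal\bbeta^*)$ and $\delta_i=\bx_i^\intercal(\hbeta^{(i)}-\bbeta^*)$. Put $\bu=\hbeta^{(n)}-\bbeta^*$ and $\bv=\hgamma^{(n)}-\bgamma^*$. We have $\ba_1^\intercal\hgamma^{(n)}=\sum z_i\widehat\zeta_i+\ba_1^\intercal\bv$ and $\ba_2^\intercal\hbeta^{(n)}-a_3=\ba_2^\intercal\bu-\sum\widehat z_i\widehat w_i\delta_i$. When $a_4\ne0$, \eqref{adl} therefore gives the exact identity
\begin{equation}\label{identity}
a_4(\beta_j^*-\bde)=\sum z_i\zeta_i+\sum\omega_i+\ba_1^\intercal\bv+(\ba_2)_{-j}^\intercal\bu_{-j},
\end{equation}
where $\omega_i=z_i(\widehat\zeta_i-\zeta_i-\widehat w_i\delta_i)-(\widehat z_i-z_i)\widehat w_i\delta_i$.

Write $\ell=\log p$, $N=n-n_l$, $\bar\rho_i=\rho_i+\rho_i'$ and $W_i=(1+\|\bx_i\|_\infty)(1+|z_i|+|\zeta_i|)$. Sub-Gaussianity gives $\E W_i^2\lesssim\ell$. By Markov's inequality,
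\begin{equation}\label{markov}
\sum W_i^2=\OP(n\ell),\qquad\sum W_i^2\rho_i^2=\OP(U^2\ell),\qquad\sum W_i^2\bar\rho_i^2=\OP(V^2\ell).
\end{equation}
Work on the event \eqref{envelope}, where $|\delta_i|\le\|\bx_i\|_\infty\rho_i$ and $|\widehat z_i-z_i|\le\|\bx_i\|_\infty\bar\rho_i$. Assumption \ref{A2} gives $|\widehat\zeta_i-\zeta_i|+|\widehat w_i-w_i|\lesssim|\delta_i|$ and $|\widehat\zeta_i-\zeta_i-\widehat w_i\delta_i|\lesssim\delta_i^2$. Hence
\begin{align}
\|(\widehat\zeta_i-\zeta_i)\bx_i\|_\infty&\lesssim W_i^2\rho_i, &
\|(\widehat z_i\widehat w_i-z_iw_i)\bx_i\|_\infty&\lesssim W_i^2\bar\rho_i,\label{first}\\
|\omega_i|&\lesssim W_i^2\rho_i\bar\rho_i, &
|\widehat z_i\widehat\zeta_i-z_i\zeta_i|&\lesssim W_i\bar\rho_i+W_i^2\rho_i\bar\rho_i.\label{second}
\end{align}

The vectors $\zeta_i\bx_i$ and $z_iw_i\bx_i$ have means $\bm0$ and $-\tau\be_j$, and their entries are uniformly sub-exponential. By Bernstein's inequality and a union bound, their centered sums are $\OP(\sqrt n\,\ell)$ in the $\ell_\infty$-norm. Adding the errors \eqref{first}, which we sum by Cauchy--Schwarz and \eqref{markov}, gives
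\begin{equation}\label{a12}
\|\ba_1\|_\infty=\OP(\sqrt n\,U\ell),\qquad\|\ba_2+N\tau\be_j\|_\infty=\OP(\sqrt n\,V\ell).
\end{equation}
In particular $a_4=-N\tau+\oP(n)$, which is negative with probability tending to one.

Monotonicity gives $\|\bu\|_1\le U/\sqrt N$ and $\|\bv\|_1\le V/\sqrt N$. By \eqref{a12}, the last two terms of \eqref{identity} are $\OP(UV\ell)=\oP(\sqrt n)$. So is $\sum W_i^2\rho_i\bar\rho_i$, by Cauchy--Schwarz and \eqref{markov}, and therefore so is $\sum\omega_i$. The triangle inequality in $\mathbb R^N$ and \eqref{second} also give
\[
\Big|\sqrt{a_5}-\Big(\sum z_i^2\zeta_i^2\Big)^{1/2}\Big|\lesssim\Big(\sum W_i^2\bar\rho_i^2\Big)^{1/2}+\sum W_i^2\rho_i\bar\rho_i=\oP(\sqrt n).
\]
Consequently,
\[
\frac{\bde-\beta_j^*}{\widehat\nu_j}=\frac{\sum z_i\zeta_i+\oP(\sqrt n)}{(\sum z_i^2\zeta_i^2)^{1/2}+\oP(\sqrt n)} .
\]
The $z_i\zeta_i$ are i.i.d.\ with mean zero, variance $c(\sigma)\tau\ge c(\sigma)\mu$ and uniformly bounded fourth moment. Lyapunov's theorem for the numerator and Chebyshev's inequality for the denominator show that the ratio converges to $\mathcal N(0,1)$. \qed

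\subsection{Proof of Theorem \ref{thm:main}}

Condition \eqref{growth} implies \eqref{growth2}. If $p\ge\log n$, then $q=2\log p$ and the comparison is term by term. If $p<\log n$, then $q^4\lesssim\sqrt{\log n}$, which handles the last two terms of \eqref{growth2}; the first is bounded by a power of $\log n$ because $s\le2p$.

Assume \eqref{growth2}, so that $d_1\le n$ for large $n$. Since $T_k\ge2^{k-2}$ and $T_k'\ge2^k/d_1^2$, we have $K\lesssim\log n$, and so $Ke^{-q}\lesssim1/\log n$. By Theorem \ref{thm:oracle}, \eqref{envelope} holds with probability tending to one if we take $\rho_i=R_{k+1}$ for $n_k\le i<n_{k+1}$ and $\rho_i'=R_{k+1}'$ for $n_k'\le i<n_{k+1}'$. From \eqref{tuning},
\[
T_{k+1}R_{k+1}^2\le Ds_0^2,\qquad T_k'(R_k')^2\lesssim D(2^{-k}s_1^2d_1^2+s_1s).
\]
Summing over epochs gives
\[
U^2\lesssim q^3s_0^2\log n,\qquad V^2\lesssim q^3(s_1^2d_1^2+s^2\log n),
\]
so $UV\log p=o(\sqrt n)$ by \eqref{growth2}. Finally, $l\ge2$ and $T_{k+1}\le2T_k$ for all $k$, whence
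\[
n_l\le3n_{l-1}<3n_1'\lesssim q^3s^2d_0^4=o(n).
\]
Proposition \ref{prop:clt} now applies. \qed

\end{document}
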